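# False Roots of Score Tests for Non-Gaussian Identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust confidence sets for systems with independent non-Gaussian shocks can be formed by inverting a score test. We show that the local optimality of this approach cannot be upgraded to consistency. Suppose that the $K\times K$ matrix of interest is a rotation. Any continuous system of $K(K-1)/2$ moment conditions whose Jacobian is continuous and non-singular over a connected, relabelling invariant class of shock distributions has a false root at every member of the class. For leptokurtic shocks one more condition removes all false roots. Under moment and smoothness conditions, the number of inequivalent population roots of the efficient score is at least the $K$th Bell number whenever the model is identified. If the shocks are identically and symmetrically distributed, every unit vector with small enough coordinates is close to a row of a rotation at which *all* relabelling equivariant scores vanish. In large systems the score equations can then be almost as uninformative about an impulse response as they are under Gaussianity. For the efficient score, the result on rows extends to unrestricted matrices.

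*Keywords:* Global identification, efficient score, independent component analysis, weak identification.

## 1 Introduction

Independence and non-Gaussianity identify a system of equations globally, but a score test examines only a first order condition. This paper studies how much of the identifying information is lost as a result.

Consider the independent component analysis (ICA) model

$$Y=A_0^{-1}\epsilon, \tag{1}$$

where $\epsilon$ has $K\ge2$ independent components with unit variance. If at most one is Gaussian, $A_0$ is identified up to *relabelling*, that is, up to the order and signs of its rows (Comon, 1994). Lee and Mesters (2020) test a candidate $A$ by estimating the density scores of the residuals $AY$ and forming an efficient score statistic. Their test does not require identification. When the information matrix is non-singular it is locally optimal among invariant tests.

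One would also like the inverted test to shrink to the identified set when the shocks are far from Gaussian. The obstacle is a *false root*: a matrix outside the identified set at which the population score is zero. We give three results on false roots, stated here for the case where $A$ is a rotation.

First, changing the score does not remove them. Suppose that $L=K(K-1)/2$ continuous moment conditions satisfy the rank condition, with a continuous Jacobian, throughout a connected and relabelling invariant class of distributions. Then they fail to identify globally at every distribution in the class. For leptokurtic shocks, $L+1$ conditions are enough.

Second, false roots are numerous. Under mild regularity conditions and at every identified distribution, the efficient score has a distinct root for each partition of the shocks into groups. For $K=10$ this gives at least $115{,}975$ inequivalent roots, one of which is the truth.

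Third, and this is the main result, their rows fill almost the whole sphere. Let the shocks be identically and symmetrically distributed, and take any unit variance combination of them with uniformly small weights. We construct a rotation that reports nearly this combination as a structural shock, and at which every score that treats the labels symmetrically vanishes. Thus, if each true shock explains a small enough share of the variance of a variable, the score equations also admit a solution in which one shock explains 99% of it.

These findings relate to three literatures.

In identification robust testing, Kleibergen (2005) noted that score statistics lose power at stationary points of the objective function. Andrews (2016) and Moreira, Ridder and Sharifvaghefi (2026) study power losses in instrumental variable models. For non-Gaussian and other non-regular semiparametric models, the later theory of Lee and Mesters (2024), Hoesch, Lee and Mesters (2024) and Lee (2024) concerns local alternatives, and nothing below contradicts it.

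In moment based identification, particular small sets of higher order restrictions are known not to identify globally (Keweloh, 2021; Mesters and Zwiernik, 2024). Lanne, Liu and Luoto (2023) obtain local and global identification for leptokurtic shocks from $2L$ such restrictions, without requiring full independence. Our lower bound covers all sets of $L$ smooth restrictions at once. Its proof is an index count of the kind used by Dierker (1972).

In signal processing, Pham and Vrins (2005) found spurious minima of entropy criteria for multimodal sources. In the related problem of counting Auerbach bases, Weber and Wojciechowski (2017) obtain $L+1$ solutions by topology. Our count exploits independence and grows faster than exponentially. Symmetric circulant orthogonal matrices are known to be critical for entrywise matrix norms (Banica and Nechita, 2013), an instance of symmetric criticality (Palais, 1979), and we use this idea. The new step is to show that, over suitable groups, the rows of such matrices approximate every vector with small coordinates, up to order and signs.

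Section 2 gives the general obstruction. Section 3 treats the ICA model, and Section 4 translates the results into statements about confidence sets. Section 5 concludes. Proofs are in Appendix A and the main construction is in Appendix B.

## 2 Score tests in semiparametric models

Let $\{P_{\alpha,\eta}:\alpha\in\mathcal A,\ \eta\in\mathcal H\}$ be a model with identified sets $\mathcal A(P)=\{\alpha:P=P_{\alpha,\eta}\text{ for some }\eta\}$. Consider a statistic that is a quadratic form in a vector $\hat g_n(\alpha)$ with population counterpart $g_P(\alpha)$. The dependence of $g_P$ on $P$ may be nonlinear, so estimated nuisance functions are allowed.

**Assumption 1.**

1. *$\mathcal A$ is a compact, connected, oriented smooth manifold without boundary, of dimension $L\ge1$. The space $\mathcal H$ is connected and every identified set is finite.*
2. *For each $P$ in the model, $g_P:\mathcal A\to\mathbb R^L$ is continuous and vanishes on $\mathcal A(P)$.*
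3. *$g_{P_{\alpha,\eta}}$ is differentiable at $\alpha$. Its Jacobian there is non-singular and is continuous in $(\alpha,\eta)$.*

**Proposition 1.** *Under Assumption 1, for every $P$ in the model there is an open set $U\supset\mathcal A(P)$ such that $g_P$ has a zero outside $U$. Suppose also that $\hat g_n$ is continuous with probability tending to one, and converges to $g_P$ in probability uniformly on the closure of $U$. Then, with probability tending to one, $\hat g_n$ has a zero outside $U$.*

At such a zero the statistic vanishes, whatever its weighting matrix. The confidence set therefore contains a point outside $U$ at every confidence level.

## 3 False roots in the ICA model

### 3.1 Semiparametric ICA model

**Assumption 2.** *The components $\epsilon_k$ are independent, with mean zero, variance one and finite fourth moments. Each has an absolutely continuous density $\eta_k$ whose score $\phi_k=\eta_k'/\eta_k$ satisfies $\mathbb E\phi_k(\epsilon_k)^4<\infty$. At most one component is Gaussian.*

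Except for the last sentence, which ensures identification, this follows from Assumption 2 of Lee and Mesters (2020).

We index a candidate $A$ by $Q=AA_0^{-1}$, so that the residuals are $e=AY=Q\epsilon$. The truth corresponds to the signed permutation matrices $\Pi$, and we call $Q$ and $\Pi Q$ *equivalent*. Let $q_j'$ be the $j$th row of $Q$ and $\phi_q$ the density score of $q'\epsilon$. Define

$$\Psi_{jk}(Q)=\mathbb E\big[\phi_{q_j}(e_j)\,e_k\big].$$

The function $\phi_{q_j}$ is the target of a density score estimator applied to the $j$th residual. By Lemma 1 of Lee and Mesters (2020), the efficient score evaluated with these functions has mean zero at the following *roots*.

- In the **rotation model**, where $A_0$ and $A$ are orthogonal, a root is an orthogonal $Q$ with $\Psi(Q)=\Psi(Q)'$. This also covers whitened data.
- In the **unrestricted model**, a root is an invertible $Q$ with rows of unit length and $\Psi_{jk}(Q)=0$ for all $j\neq k$.

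In the rotation model $L=K(K-1)/2$. Every orthogonal matrix is equivalent to one in $SO(K)$.

Roots are stationary points of entropy criteria, by a standard identity that we verify under our assumptions. Let $h$ denote differential entropy.

**Lemma 1.** *Under Assumption 2, $H(q)=h(q'\epsilon)$ is continuously differentiable on $\mathbb R^K\setminus\{0\}$, with $\nabla H(q)=-\mathbb E[\phi_q(q'\epsilon)\,\epsilon]$.*

### 3.2 The number of roots

Apply Proposition 1 with $\mathcal A=SO(K)$. If $\mathcal H$ is closed under relabelling, the additional zero is not equivalent to the truth. The resulting bound on the number of moment conditions is sharp.

**Corollary 1.** *In the rotation model, let $\mathcal H$ consist of all distributions that satisfy Assumption 2 and have $\mathbb E\epsilon_k^4>3$ for every $k$. Consider continuously differentiable $m:\mathbb R^K\to\mathbb R^p$ with $\|\nabla m(x)\|\le C(1+\|x\|^3)$ such that, throughout $\mathcal H$, the map $Q\mapsto\mathbb E\,m(Q\epsilon)$ vanishes at $I$ and has a Jacobian of rank $L$ there.*

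1. *If $p=L$, the map has a false root at every member of $\mathcal H$.*
2. *Some $m$ with $p=L+1$ has no false root at any member of $\mathcal H$.*

It matters that the rank condition holds throughout the class. The $L$ off-diagonal entries of $\mathbb E[\|e\|^2ee']$ identify globally when the kurtoses are distinct (Cardoso, 1989), but their Jacobian is singular at ties.

For the efficient score we can say much more.

**Theorem 1.** *Under Assumption 2:*

1. *In the rotation model, the number of inequivalent roots is at least the number of partitions of $\{1,\dots,K\}$.*
2. *In the unrestricted model, it is at least the number of partitions into blocks of size at most two.*

For $K=2,3,4,5$ the first bound is $2,5,15,52$ and the second is $2,4,10,26$. They grow as $K^{(1+o(1))K}$ and $K^{(1/2+o(1))K}$. Neither symmetry nor equality of the distributions is assumed.

### 3.3 The location of the roots

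Many roots could be harmless if they all implied similar answers to economic questions. We now show that they need not, for a class of scores that includes the efficient one.

**Definition 1.** *An* equivariant score *assigns to the law of $e$ a skew-symmetric matrix $\Gamma(e)$ such that $\Gamma(\Pi e)=\Pi\,\Gamma(e)\,\Pi'$ for all signed permutations $\Pi$. An orthogonal $Q$ is a* common root *if $\Gamma(Q\epsilon)=0$ for every equivariant score defined at this law.*

The efficient score $\Psi-\Psi'$ is equivariant. So is the gradient along rotations of any differentiable criterion that is invariant to relabelling. Examples are pseudo-likelihoods with a common symmetric density, and GMM criteria that treat the labels symmetrically, however many moments they use.

**Theorem 2.** *For every $\rho>0$ there is a $\delta>0$ with the following property. Let $K$ be arbitrary, and let the shocks satisfy Assumption 2 with a common symmetric density. Then every unit vector $u\in\mathbb R^K$ with $\max_i|u_i|\le\delta$ lies within Euclidean distance $\rho$ of the first row of a common root. The root does not depend on the density.*

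The share of the unit sphere on which $\max_i|u_i|\le\delta$ tends to one as $K\to\infty$. Some restriction on $u$ is necessary.

**Example 1.** *Let the shocks be identically distributed with $\mathbb E\epsilon_k^4\ne3$. For no $K$ does a common root have a row within $1/4$ of $u=(\cos\frac\pi8,\sin\frac\pi8,0,\dots,0)'$.*

To interpret Theorem 2, consider a standardized variable $c'\epsilon$ with $\|c\|=1$. Its true impact responses are the entries of $c$, while a rotation $Q$ reports $Qc$. Under Gaussianity the identified set for each response is $[-1,1]$. Let $\mathcal R(c)$ be the set of first entries of $Qc$ as $Q$ ranges over the common roots.

**Corollary 2.** *Let Assumption 2 hold with symmetric densities.*

1. *For every $\rho>0$ there is a $\delta>0$ such that, if the densities are equal and $\max_i|c_i|\le\delta$, every point of $[-1,1]$ is within $\rho$ of $\mathcal R(c)$.*
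2. *If the densities are equal and $K$ is a power of two, then for every $c$, every point of $[-2^{-1/2},2^{-1/2}]$ is within $K^{-1/2}$ of $\mathcal R(c)$.*
3. *For possibly different densities and any power of two $r\le K$, the set $\mathcal R(c)$ contains $r^{-1/2}$ times the sum of the $r$ largest $|c_i|$.*

In part 1 the true responses lie in $[-\delta,\delta]$, yet the score equations admit almost the whole Gaussian identified set. Our $\delta$ is very small, so this is a statement about large systems. Parts 2 and 3 are explicit. For instance, take $K=8$ and $|c_i|=8^{-1/2}$ for all $i$. Each shock explains one eighth of the variance, but part 3 gives a common root at which one shock explains all of it.

### 3.4 Extensions for unrestricted matrices and skewed shocks

For the efficient score, the conclusion of Theorem 2 requires neither orthogonality nor, for most directions, symmetry.

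**Theorem 3.** *Let the shocks satisfy Assumption 2 with a fixed common density, and let $\rho>0$. In both the rotation model and the unrestricted model:*

1. *If the density is symmetric, there is a $\delta>0$, depending only on $\rho$ and the density, such that every unit vector with $\max_i|u_i|\le\delta$ is within $\rho$ of a row of a root.*
2. *Without symmetry, the share of the unit sphere that lies within $\rho$ of a row of a root tends to one as $K\to\infty$.*

## 4 Implications for confidence sets

Fix $K$ and take $n$ independent draws from (1). The statistic of Lee and Mesters (2020) is $\hat S_n=n\,\hat g_n'\hat I_n^{t,\dagger}\hat g_n$. Here $\hat g_n$ and $\hat I_n$ are the sample mean and second moment matrix of the scores, and $\hat I_n^{t,\dagger}$ is the Moore–Penrose inverse after eigenvalues below $\nu_n$ are set to zero. The level $a$ test uses the $\chi^2$ critical value for the retained rank.

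We consider two versions. The *oracle* statistic uses the true density scores and moments of the residuals. The *spline* statistic replaces $\phi_{q_j}$ by the estimator of Chen and Bickel (2006),

$$\hat\psi_j=\hat\gamma_j'b,\qquad \hat\gamma_j=-\big[\mathbb P_n\,b(e_j)b(e_j)'\big]^{-1}\,\mathbb P_n\,\dot b(e_j).$$

Here $\mathbb P_n$ is the sample average, $b$ is a vector of cubic B-splines and $\dot b$ is its derivative. We take the knots to be fixed, distinct and symmetric about zero. Let $\psi_j$ be the population version of $\hat\psi_j$. At the truth put $d_j=\mathbb E[\dot\psi_j(\epsilon_j)-\epsilon_j\psi_j(\epsilon_j)]$.

**Proposition 2.** *Let Assumption 2 hold with positive densities. In parts 1 and 2, suppose that $\nu_n\to0$ and $P(\|\hat I_n-I_\infty\|<\nu_n)\to1$, where $I_\infty$ is the probability limit of $\hat I_n$.*

1. *At any root in either model, the limiting rejection probability of the oracle test is at most $a$.*
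2. *At any common root in the rotation model, the limiting rejection probability of the spline test is less than one.*
3. *In the rotation model, suppose that $d_j+d_k\neq0$ for all $j<k$. Then, with probability tending to one, the spline statistic equals zero at some rotation outside a fixed neighbourhood of the identified set.*

Part 3 needs no symmetry or equality of the densities. We do not analyse data dependent knots or a growing number of splines.

Consistency can be restored by one restriction that is not a score, in the spirit of Kleibergen (2005) and Drautzburg and Wright (2023). Let $T_n(A)$ be the supremum distance between the empirical distribution function of $AY$ and the product of its marginals. Discard every $A$ with $T_n(A)>n^{-1/4}$.

By the Vapnik–Chervonenkis bound, $T_n$ is within $O_P(n^{-1/2})$ of its population version, uniformly in $A$ and $P$. Asymptotic coverage is therefore unchanged, and so is power against contiguous alternatives. Under Assumption 2 the population version is continuous on the rotations and vanishes only on the identified set. Hence all remaining rotations lie within $o_P(1)$ of that set.

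## 5 Conclusion

The efficient score is the right summary of the data near the true matrix, but under Assumption 2 it never determines that matrix globally. In the rotation model the same holds for every exactly identified system that satisfies Assumption 1 on a relabelling invariant class. With many identically distributed shocks, the efficient score equations approximately admit almost any combination of shocks as a structural one. Confidence sets obtained by inverting a score should therefore be paired with a check of independence.

## Appendix A: Main proofs

*Proof of Proposition 1.* Since $\mathcal A\times\mathcal H$ is connected, the Jacobian determinant in positively oriented coordinates has a constant sign $s$. Let $\mathcal A(P)=\{\alpha_1,\dots,\alpha_r\}$. For each $i$ we have $P=P_{\alpha_i,\eta_i}$ for some $\eta_i$, so the Jacobian determinant of $g_P$ at $\alpha_i$ has sign $s$.

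Choose coordinate balls $U_i$ around the $\alpha_i$ with disjoint closures. Make them so small that, on $\partial U_i$, the distance between $g_P$ and its linearization is less than the norm of the linearization. Then the Brouwer degree $\deg(g_P,U_i,0)$ equals $s$. Put $U=\bigcup_iU_i$.

Let $\tilde g$ be any continuous map with $\|\tilde g-g_P\|<\|g_P\|$ on $\partial U$. By homotopy invariance it has degree $s$ on each $U_i$. Its degree on $\mathcal A$ is zero, because $\mathcal A$ is compact without boundary and $\tilde g$ is homotopic to a non-zero constant. By additivity its degree on $\mathcal A\setminus\bar U$ is $-rs\ne0$, so it has a zero there. Take $\tilde g=g_P$, and then $\tilde g=\hat g_n$. □

This proof uses only that the determinants at the points of $\mathcal A(P)$ are non-zero and share a sign.

*Proof of Lemma 1.* Work near a point with $q_i\neq0$ and write $q'\epsilon=q_i\epsilon_i+R$. The density $p_q(x)=\mathbb E\,|q_i|^{-1}\eta_i((x-R)/q_i)$ is absolutely continuous, and

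$$\xi_q:=\phi_q(q'\epsilon)=\mathbb E[\phi_i(\epsilon_i)/q_i\mid q'\epsilon]. \tag{2}$$

We first show that $\xi_q$ is continuous in $L_2$. Put $r_q(x)=\mathbb E\,|q_i|^{-3}(\phi_i^2\eta_i)((x-R)/q_i)$. The functions $p_q$, $\dot p_q$ and $r_q$ are continuous in $q$ as elements of $L_1$. Moreover $\dot p_q^2/p_q\le r_q$ by Cauchy–Schwarz, and $r_q=0$ almost everywhere on $\{p_q=0\}$. Generalized dominated convergence along subsequences shows that $\mathbb E\xi_q^2$ is continuous.

For bounded continuous $w$, (2) shows that $\mathbb E[\xi_qw(q'\epsilon)]$ is continuous. Hence so is $\|\xi_q-w(q'\epsilon)\|_{L_2}$. Choosing $w$ to make this norm small at a given $q$ proves the claim.

Next let $H_\sigma(q)=h(q'\epsilon+\sigma Z)$, with $Z$ an independent standard normal. The log density of this variable is bounded in absolute value by $C(1+x^2)$, locally uniformly in $q$. Finite third moments then justify differentiation under the integral and integration by parts, which give

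$$\nabla H_\sigma(q)=-\mathbb E\big[\mathbb E(\xi_q\mid q'\epsilon+\sigma Z)\,\epsilon\big].$$

The inner expectation is bounded in $L_2$ by $\|\xi_q\|_{L_2}$. It converges to $\xi_q$ as $\sigma\to0$, as one sees by approximating $\phi_q$ by a bounded continuous function. By de Bruijn's identity, $0\le H_\sigma-H\le\sigma^2\mathbb E\xi_q^2/2$. Integrate along line segments and let $\sigma\to0$. Then $H$ is a primitive of the continuous field $-\mathbb E[\xi_q\epsilon]$. □

*Proof of Corollary 1.* Give each marginal density the $L_1$ norm with weight $1+x^4$. Then $\mathcal H$ is a product of convex sets, hence connected, and it is closed under relabelling. Use the coordinates $A=\exp(W)A_0$ with $W$ skew-symmetric, which are consistently oriented. The Jacobian $W\mapsto\mathbb E[\nabla m(\epsilon)W\epsilon]$ is continuous in $\eta$. Proposition 1 gives part 1.

For part 2 let $\kappa_i=\mathbb E\epsilon_i^4-3>0$. The $L$ moments $\mathbb E[e_j^3e_k-e_k^3e_j]$, $j<k$, vanish at $I$ and have derivatives $-(\kappa_j+\kappa_k)W_{jk}$. Add the moment

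$$\sum_{j<k}\big(\mathbb E\,e_j^2e_k^2-1\big)=\sum_i\kappa_i\sum_{j<k}Q_{ji}^2Q_{ki}^2 .$$

It vanishes exactly when each column of $Q$ has a single non-zero entry. □

*Proof of Theorem 1.* If two rows have disjoint supports, their residuals are independent and both corresponding entries of $\Psi$ vanish. So a block diagonal matrix whose blocks are roots is a root.

Call two shocks *linked* if some row loads on both. The connected components of this relation are the same for equivalent matrices. It therefore suffices to find, for each permitted block of at least two shocks, a root for that block with a single component.

*Part 1.* Maximize $\sum_jH(q_j)$ over the orthogonal matrices on the block. By Lemma 1, the derivative along $\exp(tW)Q$ is $-\sum_{j,k}W_{jk}\Psi_{jk}$. It vanishes at a maximizer for all skew-symmetric $W$, so a maximizer is a root.

Suppose that two of its rows had disjoint supports, so that $e_j$ and $e_k$ are independent. The Shannon–Stam inequality gives

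$$h\Big(\frac{e_j+e_k}{\sqrt2}\Big)+h\Big(\frac{e_j-e_k}{\sqrt2}\Big)\ge h(e_j)+h(e_k),$$

with equality only if both variables are Gaussian (Carlen and Soffer, 1991). By Cramér's decomposition theorem, equality would require two Gaussian shocks. Rotating the two rows by $\pi/4$ thus increases the criterion strictly, a contradiction. Hence any two supports intersect. As every column is non-zero, there is a single component.

*Part 2.* For a block of two shocks write $q_j=(\cos\theta_j,\sin\theta_j)'$. On the cylinder $\theta_1\in\mathbb R/2\pi\mathbb Z$, $0<\theta_2-\theta_1<\pi$, the mutual information of the residuals is

$$M=H(q_1)+H(q_2)-\log\det Q-h(\epsilon_1)-h(\epsilon_2).$$

It is continuously differentiable and has compact sublevel sets. By identification it attains its minimum, zero, only at the four signed permutations in the cylinder. The maximum of $M$ along a path joining two of them is bounded away from zero. The mountain pass theorem (Ambrosetti and Rabinowitz, 1973), whose compactness condition holds here, gives a critical point with $M>0$.

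Since $M$ is invariant to positive rescaling of the rows, its derivative along $(I+tW)Q$ vanishes there for every $W$. This derivative is $-\sum_{j,k}W_{jk}\Psi_{jk}-\operatorname{tr}W$, so $Q$ is a root. It is not a signed permutation, so some row links the two shocks. □

The remaining proofs use circulant matrices. For a real even function $f$ on a finite abelian group $G$, let $C_f=(f(x-y))_{x,y\in G}$. This matrix is symmetric. Its eigenvalues are $\hat f(\chi)=\sum_xf(x)\chi(x)$, as $\chi$ runs over the characters of $G$. Call $f$ *flat* if it is real and even and $\hat f$ takes only the values $\pm1$. Then $C_f$ is orthogonal and $\|f\|=1$.

*Proof of Theorem 2.* If $\Pi e$ has the same law as $e$, then $\Gamma(e)=\Pi\,\Gamma(e)\,\Pi'$. By skew-symmetry, $\Gamma_{jk}(e)=0$ whenever such a $\Pi$ interchanges $e_j$ and $e_k$. The same holds if $\Pi$ fixes one of them and negates the other.

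Lemma 2 in Appendix B gives a flat $f$ that is within $\rho$ of $u$ after a signed permutation of the coordinates. This operation preserves the law of $\epsilon$, so we may take it to be the identity. Let $Q=C_f\oplus I_{K-|G|}$. Its row indexed by $0\in G$, which we list first, is $f$ padded with zeros.

Take distinct $x,z\in G$ and permute the shocks in $G$ by the reflection $y\mapsto x+z-y$. Since $f$ is even, this permutes the residuals by the same reflection, which interchanges $e_x$ and $e_z$. Hence $\Gamma_{xz}=0$.

Negating a shock outside $G$ negates one residual and fixes all the others. So the remaining entries of $\Gamma$ vanish too. □

*Proof of Example 1.* A common root is a root of $\Gamma_{jk}=\mathbb E[e_j^3e_k-e_k^3e_j]$. With $Q^{\circ3}$ the entrywise cube, this says that $Q^{\circ3}Q'$ is symmetric. Then so is $Q'Q^{\circ3}$, which gives $\operatorname{Im}\sum_j(Q_{j1}+\mathrm iQ_{j2})^4=0$.

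Put $s=Qu$ and $t=Q(-\sin\frac\pi8,\cos\frac\pi8,0,\dots,0)'$. Then $Q_{j1}+\mathrm iQ_{j2}=\exp(\mathrm i\pi/8)(s_j+\mathrm it_j)$, so

$$\sum_j\big(s_j^4+t_j^4-6s_j^2t_j^2\big)=0.$$

Suppose that $\|q_1-u\|\le\rho\le1/4$. Then $s_1\ge1-\rho^2/2$, $t_1^2\le\rho^2$ and $\sum_{j>1}s_j^2\le\rho^2$. The displayed sum is at least $1-14\rho^2>0$, a contradiction. □

*Proof of Corollary 2.* *Part 1.* Take $\delta\le1/2$ and note that $K^{-1/2}\le\delta$. Choosing signs one at a time gives $s\in\{\pm1\}^K$ with $|s'c|\le\delta$. Project $s/\sqrt K$ orthogonally to $c$ and normalize. This yields a unit vector $w\perp c$ with $\max_i|w_i|\le2\delta$.

For $v\in[-1,1]$, the unit vector $u=vc+\sqrt{1-v^2}\,w$ has $u'c=v$ and coordinates bounded by $3\delta$. Apply Theorem 2.

*Part 2.* Take $G=\mathbb Z_2^m$ with $|G|=K$, and let $F$ be its character table divided by $\sqrt K$. For every $s\in\{\pm1\}^K$, the function $f=Fs/\sqrt K$ is flat. As in Theorem 2, $C_fD$ is a common root for every diagonal sign matrix $D$. Its first response is $s'FDc/\sqrt K$, whose maximum over $s$ is $\|FDc\|_1/\sqrt K$.

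For random $D$ this maximum has mean $\mathbb E|\sum_iD_{ii}c_i|$, which is at least $2^{-1/2}$ by the sharp Khinchin inequality (Szarek, 1976). Fix a $D$ that attains this bound. Move from the maximizing $s$ to $-s$ one sign at a time. Each step changes the response by at most $2K^{-1/2}$.

*Part 3.* On the $r$ selected shocks use the normalized character table of $\mathbb Z_2^{\log_2r}$, with columns signed to match $c$. Use the identity elsewhere. The trivial character gives the stated response.

Multiplying the selected shocks by the signs $\chi\chi'$ preserves their law, permutes the residuals and interchanges $e_\chi$ and $e_{\chi'}$. The argument for Theorem 2 shows that this matrix is a common root. □

*Proof of Theorem 3.* *Part 1.* Only the unrestricted model remains. Let $\Delta(f)=\frac12\log(2\pi\mathrm e\|f\|^2)-H(f)\ge0$ be the entropic distance of $f'\epsilon$ from normality.

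Bobkov, Chistyakov and Götze (2014) prove the following. For a sum of independent centred variables $X_i$, this distance is at most a constant times $\sum_i\mathbb EX_i^4/(\sum_i\mathbb EX_i^2)^2$. The constant depends only on an upper bound for the distances of the summands. Those distances are scale invariant, and they are finite here because the Fisher information is finite. Thus

$$\Delta(f)\le C\,\|f\|_4^4/\|f\|^4, \tag{3}$$

where $C$ depends only on the density.

We may assume that $\rho\le1/2$ and $256\,C\rho^2<1/2$. Choose $\delta\le\rho^2/4$ such that Lemma 2 applies with tolerance $\rho/2$, and let $f_0$ be the resulting flat function on $G$. Since $\|u\|_4\le\sqrt\delta$, we have $\|f_0\|_4\le\rho$.

Consider the real even $f$ with $\|f-f_0\|\le\rho$ and $\hat f(\chi)\hat f_0(\chi)>0$ for all $\chi$. On this set define

$$\Phi(f)=\tfrac12\|f\|^2-\tfrac12-\frac1{|G|}\sum_\chi\log|\hat f(\chi)|-\Delta(f).$$

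By Parseval's identity, the inequality $-\log t\ge1-t$ and (3),

$$\Phi(f)\ge\tfrac12\|f-f_0\|^2-256\,C\rho^4 .$$

So $\Phi>0$ where $\|f-f_0\|=\rho$, whereas $\Phi(f_0)\le0$. Also $\Phi\to\infty$ as any $\hat f(\chi)\to0$. Hence $\Phi$ has an interior minimizer $f$.

Because $\Delta$ is scale invariant, differentiation in the direction $f$ gives $\|f\|=1$. The first order condition in an even direction $v$ then reduces to

$$\nabla H(f)'v=\frac1{|G|}\sum_\chi\frac{\hat v(\chi)}{\hat f(\chi)}.$$

Take $v=f(\cdot-x)+f(\cdot+x)$ with $x\ne0$. The right side is the average of $\chi(x)+\chi(-x)$, which is zero. By Lemma 1 the left side is $-\Psi_{0,x}(C_f)-\Psi_{0,-x}(C_f)$.

The reflection $y\mapsto-y$ shows that these two entries are equal, so both vanish. By translation, all off-diagonal entries vanish. Thus $C_f\oplus I$ is a root with a row within $3\rho/2$ of $u$. Since $\rho$ is arbitrary, this suffices.

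*Part 2.* Write a uniform unit vector as $u=Z/\|Z\|$, with $Z$ standard normal. Then $\max_i|u_i|\to0$ in probability. The empirical law of the $Z_i$ converges in the quadratic Wasserstein distance to the standard normal law, which is symmetric. Pair the $i$th smallest coordinate of $u$ with the $i$th largest. It follows that $u$ is within $o_P(1)$ of a unit vector that has opposite values on each pair, is zero on any unpaired coordinate, and has largest coordinate $o_P(1)$.

This vector defines a combination of the differences $(\epsilon_i-\epsilon_{i'})/\sqrt2$ over the pairs. The differences have a common symmetric density, and they satisfy Assumption 2 by (2) and Cramér's theorem. Apply part 1 to them. Complete the resulting root with the sums $(\epsilon_i+\epsilon_{i'})/\sqrt2$ and any unpaired shock.

The added residuals are mutually independent. Interchanging the two shocks in every pair fixes the added residuals and negates all the others. The latter are therefore symmetric, with odd density scores, and all entries of $\Psi$ between the two groups vanish. The completed matrix is a root. □

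*Proof of Proposition 2.* Under the condition on $\nu_n$, the retained rank and $\hat I_n^{t,\dagger}$ converge in probability to the rank of $I_\infty$ and to $I_\infty^\dagger$ (Lee and Mesters, 2020, proof of Proposition 2). If $I_\infty=0$, the statistic is zero with probability tending to one. So assume $I_\infty\ne0$ in parts 1 and 2.

*Part 1.* At a root the oracle scores have mean zero. They have finite variance by (2) and Cauchy–Schwarz. The central limit theorem gives the nominal $\chi^2$ limit.

*Part 2.* Positive densities make the spline Gram matrices non-singular. With symmetric knots, $g_{jk}=\mathbb E[\psi_j(e_j)e_k-\psi_k(e_k)e_j]$ is an equivariant score, so it vanishes at a common root. Its sample version is a smooth function of averages with finite variances. Hence $\sqrt n\,\hat g_n$ converges to a centred normal vector $\zeta$. Finally, $\zeta'I_\infty^\dagger\zeta$ falls below any positive critical value with positive probability.

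*Part 3.* The averages converge uniformly over $SO(K)$, and the population Gram matrices are uniformly non-singular. So $\hat g_n$ is continuous with probability tending to one and converges uniformly to $g$. The function $g$ is continuously differentiable, because cubic splines have two bounded continuous derivatives.

Differentiate at $I$ along $\exp(tW)$. The terms from the variation of $\psi_j$ vanish by independence and $\mathbb E\epsilon_k=0$. What remains of the derivative of $g_{jk}$ is $(d_j+d_k)W_{jk}$. Relabelling only permutes the $d_j$, so the determinant equals $\prod_{j<k}(d_j+d_k)\neq0$ at every point of the identified set. The proof of Proposition 1 applies. □

## Appendix B: Flat functions with prescribed moduli

**Lemma 2.** *For every $\rho>0$ there is a $\delta>0$ with the following property. For every $K$ and every unit vector $u\in\mathbb R^K$ with $\max_i|u_i|\le\delta$, there are an abelian group $G$ with $|G|\le K$ and a flat function $f$ on $G$ such that $f$, padded with zeros, is within $\rho$ of a signed permutation of $u$.*

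The proof assembles $f$ from pieces with disjoint Fourier supports. Walsh packets supply amplitudes $2^{-j}$. The classical Hadamard difference set in a group of order 36 (see Turyn, 1984) supplies factors $6^{-b}$, and together these amplitudes are dense. A spread of subspaces, a device familiar from Dillon (1974), lets us pack the pieces while keeping $f$ even.

*Proof.* Fix $\tau\in(0,1/8)$ with $7\sqrt\tau\le\rho$.

*Step 1: amplitudes and the group.* Since $\log3/\log2$ is irrational, there is a finite set $\mathcal B$ of positive integers, each with $9^{-b}\le\tau$, such that

$$\mathcal S=\{6^{-b}2^{-j}:b\in\mathcal B,\ j\in\mathbb Z\}$$

meets $[(1-\tau)t,t]$ for every $t>0$. Let $\bar b=\max\mathcal B$. For a common multiple $B$ of the elements of $\mathcal B$, let $\mathbb F$ be the field with $9^B$ elements, and put

$$G_0=\mathbb Z_2^{2\bar b}\times\mathbb F,\qquad G_0^\circ=\mathbb Z_2^{2\bar b}\times(\mathbb F\setminus\{0\}),\qquad G=G_0\times\mathbb Z_2^m .$$

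By the same irrationality, finitely many values of $B$ suffice to arrange $(1-\tau)K\le|G|\le K$ for all large $K$. Thus $|G_0|\le C_\tau$, a constant depending only on $\tau$.

Since $K\ge\delta^{-2}$, we can choose $\delta$ so small that $K$ is large enough, $\delta\le6^{-\bar b}$ and $2|\mathcal B|C_\tau\delta\le\tau$.

*Step 2: pieces on $G_0$.* Index the four lines through the origin in $\mathbb Z_3^2$ as $\ell_t$, $t\in\mathbb Z_2^2$. On $\mathbb Z_2^2\times\mathbb Z_3^2$ define the even function

$$w(t,x)=\tfrac16(-1)^{t_1t_2}\big(1-2\cdot\mathbf 1\{x\in\ell_t\}\big).$$

At a non-trivial character of $\mathbb Z_3^2$, the bracket has transform $-6$ for exactly one $t$ and zero for the others. At the trivial character it has transform $3$ for every $t$, and $(-1)^{t_1t_2}$ has transform $\pm2$. So $w$ is flat. Its $b$th tensor power is flat and has constant modulus $6^{-b}$.

For $b\in\mathcal B$, let $\mathbb F_b\subset\mathbb F$ be the subfield with $9^b$ elements, and fix a subgroup $\mathbb Z_2^{2b}\subset\mathbb Z_2^{2\bar b}$. Let $\mathcal P_b$ be the family of distinct sets

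$$P=(t+\mathbb Z_2^{2b})\times\lambda\mathbb F_b,\qquad t\in\mathbb Z_2^{2\bar b},\quad \lambda\in\mathbb F\setminus\{0\}.$$

Each $P$ is a translate, by an element of order at most two, of a subgroup isomorphic to $(\mathbb Z_2^2\times\mathbb Z_3^2)^b$. Extension by zero and such translations preserve flatness. So there is a flat $w_P$ on $G_0$ with $|w_P|=6^{-b}\mathbf 1_P$. The sets $P\cap G_0^\circ$ partition $G_0^\circ$, and therefore

$$|G_0^\circ|=|\mathcal P_b|\,36^b\,(1-9^{-b}). \tag{4}$$

*Step 3: pieces on $\mathbb Z_2^m$.* Let $0\le j\le m$. Let $T\subset\mathbb Z_2^m$ be defined by fixing the first $m-j$ coordinates. Let $S$ be a set of frequencies defined by fixing the last $j$ coordinates at $s$. Then $|T|=2^j$, and $S$ has relative size $2^{-j}$. The function

$$g_{T,S}(z)=2^{-j}\,\mathbf 1_T(z)\,(-1)^{s\cdot(z_{m-j+1},\dots,z_m)}$$

has transform $\pm1$ on $S$ and zero elsewhere.

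By Kraft's theorem on prefix codes, sets of the form $T$ with prescribed sizes can be chosen disjoint whenever their relative sizes sum to at most one. The same holds for sets of the form $S$.

*Step 4: rounding $u$.* Keep the $|G_0^\circ|2^m\ge(1-2\tau)K$ largest coordinates of $u$ in absolute value. Their squares sum to at least $1-2\tau$. Round each non-zero $|u_i|$ among them to some

$$a_i\in\mathcal S\cap\big[(1-\tau)^2|u_i|,\ (1-\tau)|u_i|\big].$$

Each value $a=6^{-b}2^{-j}$ that occurs has $j\ge0$, since $a\le\delta$. Split the coordinates with this value into *batches* of size $|G_0^\circ|2^j$, and discard the remainder.

At the value $a$, the discarded $a_i^2$ sum to at most $a^2|G_0|2^j\le C_\tau a$. The elements of $\mathcal S$ not exceeding $\delta$ sum to at most $2|\mathcal B|\delta$, so the total discarded is at most $\tau$.

Let $v_i=\operatorname{sign}(u_i)\,a_i$ on the batches and $v_i=0$ elsewhere. Then

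$$1-7\tau\le\|v\|^2\le1-\tau,\qquad \|u-v\|^2\le\|u\|^2-\|v\|^2\le7\tau . \tag{5}$$

*Step 5: packing.* To each batch with parameters $(b,j)$ assign one set $T$ of size $2^j$. Assign to it also, for every $P\in\mathcal P_b$, one set $S_P$ of relative size $2^{-j}$.

The batches contain at most $|G_0^\circ|2^m$ coordinates, so the sizes of the sets $T$ sum to at most $2^m$. In particular $j\le m$.

By (4), the relative sizes of the sets $S_P$ of one batch sum to

$$|\mathcal P_b|\,2^{-j}=\frac{a^2\,|G_0^\circ|\,2^j}{1-9^{-b}}.$$

Over all batches the total is at most $\|v\|^2/(1-\tau)\le1$. By Step 3 we may take all the sets $T$ disjoint, and all the sets $S_P$ disjoint. Define

$$f_1=\sum_{\text{batches}}\ \sum_{P\in\mathcal P_b}w_P\otimes g_{T,S_P}.$$

This function is real and even. Its transform is $\pm1$ where the $\mathbb Z_2^m$ frequency lies in some $S_P$, and zero elsewhere. Let $\hat f_2$ be the indicator of the remaining frequencies. That set is closed under negation, so $f_2$ is real and even. Hence $f=f_1+f_2$ is flat.

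*Step 6: the error.* For each batch, exactly one term of $f_1$ is non-zero at each point of $G_0^\circ\times T$, and its modulus is $a$. This set has the same size as the batch. So, with $E$ the union of these sets, the function $f_1\mathbf 1_E$ padded with zeros is a signed permutation of $v$.

Since $f_1\perp f_2$ and $\|f\|=1$,

$$\|f_2\|^2+\|f_1\mathbf 1_{E^c}\|^2=1-\|v\|^2\le7\tau .$$

Hence $\|f-f_1\mathbf 1_E\|\le\sqrt{14\tau}$. By (5), the distance from $f$ to the same signed permutation of $u$ is at most $\sqrt{14\tau}+\sqrt{7\tau}\le7\sqrt\tau\le\rho$. □
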